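\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator{\conv}{conv}

\title{A Short Proof of the Convex Hull Formulations for\\ Mixed-Integer Multilinear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nagarajan, Sundar, Hijazi and Bent described the convex hull of an on/off disjunction that models a product of continuous and binary variables. In this note, we reprove their theorem from one observation: the hull is an iterated pyramid over the ``off'' polytope, and the weights of its apexes are already variables of the formulation. The theorem then becomes a single substitution. We also prove their second formulation in the same way, and confirm their conjecture on the projection of the first.
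\end{abstract}

\section{Introduction}

Global solvers for mixed-integer nonlinear programs usually relax one term at a time, which makes the convex hulls of individual terms valuable. A mixed-integer multilinear function (MIMF) is a product of continuous and binary variables. For such a term, Nagarajan, Sundar, Hijazi and Bent \cite{NSHB} gave two linear systems, $\mathfrak F^{\lambda}$ and $\mathfrak F^{rmc}$, each describing the convex hull of a union of two polytopes. An analogous result was later used in transmission switching \cite{GNB}.

The main theorem of \cite{NSHB} concerns $\mathfrak F^{\lambda}$. Its proof establishes two inclusions, splits the second into three cases, and in the fractional case constructs two points whose feasibility must be checked. Here we replace these steps by one computation, which starts from the hull and produces the linear system.

\paragraph{Notation} We keep the symbols of \cite{NSHB}. Vectors are bold, inequalities between them are componentwise, $\bm e_k$ is a unit vector, and $sP=\{s\bm p:\bm p\in P\}$. The continuous variables are indexed by $\mathcal I$ and range over a nonempty box $[\bm\ell,\bm u]$ with corners $\bm\xi_k$, $k\in\mathcal K$. The binary variables are indexed by $\mathcal J$, and $m=|\mathcal J|\geqslant1$. With $\varphi_{\bm x}(\bm x)=\prod_{i\in\mathcal I}x_i$, the graph of the MIMF is
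\[
X=\Big\{(\bm x,\bm z,\wh\varphi)\in[\bm\ell,\bm u]\times\{0,1\}^m\times\mathbb R:\ \wh\varphi=\varphi_{\bm x}(\bm x)\prod_{j\in\mathcal J}z_j\Big\}.
\]

\paragraph{Grouping and scaling:} The proof uses two elementary facts. First, the convex hull of a finite union of nonempty convex sets $C_i$ is the union of the sets $\sum_i t_iC_i$ over all weights $t_i\geqslant0$ summing to one. To see this, group the terms of a convex combination by the set they come from. Second, if $P=\{\bm p:A\bm p\leqslant\bm b\}$ is nonempty and bounded, then
\begin{equation}\label{eq:scale}
sP=\{\bm p:A\bm p\leqslant s\bm b\}\qquad\text{for all }s\geqslant0 .
\end{equation}
For $s>0$, divide by $s$. For $s=0$, a nonzero solution of $A\bm p\leqslant\bm0$ would give a ray in $P$.

\paragraph{Hulls of unions:} These two facts underlie disjunctive programming \cite{Balas,CS}, which in general introduces a copy of the variables for each set. It is remarked in \cite{NSHB} that $\mathfrak F^{\lambda}$ is a projection of such a formulation, but the projection is not carried out there. The copies are known to be unnecessary for sets in orthogonal subspaces \cite{TRC}, and for scaled translates of one convex set \cite[Proposition~2]{Vielma}. The latter result, which covers a convex set together with finitely many points, is the closest precedent for our argument. We invoke neither result. What we add is the observation that, for $\mathfrak F^{\lambda}$, the variables $\bm\lambda$ are themselves the weights of such a disjunction, so that no projection has to be computed.

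\section{The formulation $\mathfrak F^{\lambda}$}

We work with points $\bm p=(\bm x,\wh\varphi,\bm\lambda,\bm z,\wh z)$ and write $B=[\bm\ell,\bm u]\times\mathbb R\times[0,1]^{|\mathcal K|+m+1}$. Sums over $k$ run through $\mathcal K$. The ``off'' and ``on'' polytopes are
\begin{align}
X^0&=\big\{\bm p\in B:\ \wh\varphi=0,\ \bm\lambda=\bm0,\ \bm1^T\bm z\leqslant m-1,\ \wh z=0\big\},\label{eq:x0}\\
X^1&=\Big\{\bm p\in B:\ \bm x=\sum_k\lambda_k\bm\xi_k,\ \wh\varphi=\sum_k\lambda_k\varphi_{\bm x}(\bm\xi_k),\ \bm1^T\bm\lambda=1,\ \bm z=\bm1,\ \wh z=1\Big\},\label{eq:x1}
\end{align}
and the formulation $\mathfrak F^{\lambda}$ is the set
\begin{equation}\label{eq:xhat}
\wh X=\left\{\bm p\in B:\quad
\begin{gathered}
\wh z\,\bm1\leqslant\bm z,\qquad \wh z\geqslant\bm1^T\bm z-m+1,\\
\bm1^T\bm\lambda=\wh z,\qquad \wh\varphi=\sum_k\lambda_k\varphi_{\bm x}(\bm\xi_k),\\
(1-\wh z)\bm\ell\leqslant\bm x-\sum_k\lambda_k\bm\xi_k\leqslant(1-\wh z)\bm u
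\end{gathered}\right\}.
\end{equation}

\begin{theorem}[\cite{NSHB}]\label{thm:x}
$\conv(X^0\cup X^1)=\wh X$.
\end{theorem}

\begin{proof}
By \eqref{eq:x1}, $X^1$ is the convex hull of the points $\bm v_k=(\bm\xi_k,\varphi_{\bm x}(\bm\xi_k),\bm e_k,\bm1,1)$. Since $X^0$ is a nonempty polytope, $\bm p\in\conv(X^0\cup X^1)$ if and only if
\[
\bm p-\sum_k\mu_k\bm v_k\in sX^0\quad\text{for some }\bm\mu\geqslant\bm0,\ s\geqslant0\text{ with }\bm1^T\bm\mu+s=1 .
\]
The $\bm\lambda$- and $\wh z$-coordinates vanish on $X^0$, which forces $\bm\mu=\bm\lambda$ and $s=1-\wh z$. Hence the hull is described by $\bm\lambda\geqslant\bm0$, $\bm1^T\bm\lambda=\wh z\leqslant1$ and
\begin{equation}\label{eq:key}
\Big(\bm x-\sum_k\lambda_k\bm\xi_k,\ \ \wh\varphi-\sum_k\lambda_k\varphi_{\bm x}(\bm\xi_k),\ \ \bm0,\ \ \bm z-\wh z\,\bm1,\ \ 0\Big)\in(1-\wh z)X^0 .
\end{equation}
Write out \eqref{eq:key} using \eqref{eq:scale} and \eqref{eq:x0}. The first two entries give the constraints on $\bm x$ and $\wh\varphi$ displayed in \eqref{eq:xhat}, and the fourth gives
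\begin{equation}\label{eq:z}
\begin{aligned}
\bm0\leqslant\bm z-\wh z\,\bm1\leqslant(1-\wh z)\bm1,&\qquad\text{i.e.,}\quad \wh z\,\bm1\leqslant\bm z\leqslant\bm1,\\
\bm1^T\bm z-m\wh z\leqslant(1-\wh z)(m-1),&\qquad\text{i.e.,}\quad \wh z\geqslant\bm1^T\bm z-m+1 .
\end{aligned}
\end{equation}
Together with $\bm p\in B$, which holds on the hull because $B$ is convex, this is exactly \eqref{eq:xhat}.
\end{proof}

Geometrically, $\lambda_k$ equals one at $\bm v_k$ and vanishes on $X^0$ and at every other $\bm v_{k'}$. Thus $\wh X$ is a $|\mathcal K|$-fold pyramid with base $X^0$ and apexes $\bm v_k$. Fortet's inequalities \cite{Fortet} appear in \eqref{eq:z} as scaled inequalities of the base.

The authors of \cite{NSHB} conjectured that $\wh X$ projects onto $\conv(X)$. This follows from Theorem~\ref{thm:x} and two standard facts, whose proofs we include. The second fact is the extreme-point description of multilinear hulls \cite{Rikun}.

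\begin{corollary}\label{cor:proj}
Let $\pi(\bm p)=(\bm x,\bm z,\wh\varphi)$. Then $\pi(\wh X)=\conv(X)$.
\end{corollary}

\begin{proof}
Let $X_{\rm off}$ and $X_{\rm on}$ be the parts of $X$ with $\bm z\neq\bm1$ and $\bm z=\bm1$, respectively. Linear maps commute with convex hulls, so by Theorem~\ref{thm:x} the following two identities suffice.

\medskip\noindent
$\boxed{\pi(X^0)=\conv(X_{\rm off})}$\quad
Let $Q=\{\bm z\in[0,1]^m:\bm1^T\bm z\leqslant m-1\}$. At a vertex of $Q$, at least $m-1$ coordinates are at a bound. The remaining one is at a bound or is fixed by $\bm1^T\bm z=m-1$, so it is also an integer. Hence $Q=\conv(\{0,1\}^m\setminus\{\bm1\})$, and both sides equal $[\bm\ell,\bm u]\times Q\times\{0\}$.

\medskip\noindent
$\boxed{\pi(X^1)=\conv(X_{\rm on})}$\quad
The left side is the convex hull of the points $\pi(\bm v_k)$, which lie in $X_{\rm on}$. Conversely, given $\bm x\in[\bm\ell,\bm u]$, choose a random corner $\bm\xi$ with independent coordinates and mean $\bm x$. Independence gives $\mathbb E\,\varphi_{\bm x}(\bm\xi)=\varphi_{\bm x}(\bm x)$, so $(\bm x,\bm1,\varphi_{\bm x}(\bm x))$ is a convex combination of the $\pi(\bm v_k)$.
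\end{proof}

\subsection{The formulation $\mathfrak F^{rmc}$}

Now let $\bm x=(x_1,x_2)$. We work with points $\bm p=(\bm x,\wh\varphi,\bm w,\bm z,\wh z)$, where $\bm w\in\mathbb R^2$ is denoted $\wh{\bm{xz}}$ in \cite{NSHB}, and write $B'=[\bm\ell,\bm u]\times\mathbb R^3\times[0,1]^{m+1}$. For $t\geqslant0$, let $M(t)$ be the set of pairs $(\bm w,\wh\varphi)$ satisfying $t\bm\ell\leqslant\bm w\leqslant t\bm u$ and
\begin{align*}
\wh\varphi&\geqslant u_2w_1+u_1w_2-u_1u_2t,&\wh\varphi&\geqslant\ell_2w_1+\ell_1w_2-\ell_1\ell_2t,\\
\wh\varphi&\leqslant u_2w_1+\ell_1w_2-\ell_1u_2t,&\wh\varphi&\leqslant\ell_2w_1+u_1w_2-u_1\ell_2t .
\end{align*}
Then $M(1)$ is the McCormick polytope \cite{McCormick}, and $M(t)=tM(1)$ by \eqref{eq:scale}. The two polytopes and the formulation $\mathfrak F^{rmc}$ are
\begin{align}
Z^0&=\big\{\bm p\in B':\ \wh\varphi=0,\ \bm w=\bm0,\ \bm1^T\bm z\leqslant m-1,\ \wh z=0\big\},\notag\\
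Z^1&=\big\{\bm p\in B':\ (\bm x,\wh\varphi)\in M(1),\ \bm w=\bm x,\ \bm z=\bm1,\ \wh z=1\big\},\notag\\
\wh Z&=\left\{\bm p\in B':\quad
\begin{gathered}
\wh z\,\bm1\leqslant\bm z,\qquad\wh z\geqslant\bm1^T\bm z-m+1,\qquad(\bm w,\wh\varphi)\in M(\wh z),\\
(1-\wh z)\bm\ell\leqslant\bm x-\bm w\leqslant(1-\wh z)\bm u
\end{gathered}\right\}.\label{eq:zhat}
\end{align}

\begin{theorem}[\cite{NSHB}]\label{thm:z}
$\conv(Z^0\cup Z^1)=\wh Z$.
\end{theorem}

\begin{proof}
Both $Z^0$ and $Z^1$ are nonempty polytopes. So $\bm p$ lies in the hull if and only if $\bm p-\bm q\in(1-t)Z^0$ for some $t\in[0,1]$ and $\bm q\in tZ^1$. The $\wh\varphi$-, $\bm w$- and $\wh z$-coordinates vanish on $Z^0$, which forces $t=\wh z$ and $\bm q=(\bm w,\wh\varphi,\bm w,\wh z\,\bm1,\wh z)$. Hence the hull is described by
\[
0\leqslant\wh z\leqslant1,\qquad(\bm w,\wh\varphi)\in M(\wh z),\qquad(\bm x-\bm w,\ 0,\ \bm0,\ \bm z-\wh z\,\bm1,\ 0)\in(1-\wh z)Z^0 .
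\]
By \eqref{eq:scale}, the last condition consists of \eqref{eq:z} and the bounds on $\bm x-\bm w$ in \eqref{eq:zhat}. Together with $\bm p\in B'$, which holds on the hull, this is exactly \eqref{eq:zhat}.
\end{proof}

\section{Comparison and Conclusions}

The proof in \cite{NSHB} is already elementary, and it decomposes a point as ours does. Indeed it must, since the weights are forced: for $0<\wh z<1$, the vector in \eqref{eq:key} is $1-\wh z$ times the point $\bm p_0^*$ constructed there. The simplification comes from using this uniqueness, and from replacing $X^1$ by its vertices. Each step is then an equivalence, so there is no second inclusion to prove. No points of $X^0$ or $X^1$ have to be constructed and tested. The three cases for $\wh z$ disappear, and their only trace is the value $s=0$ in \eqref{eq:scale}. In contrast with the route through \cite{Balas,CS}, there are no variable copies to eliminate.

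\paragraph{Summary} The formulation $\mathfrak F^{\lambda}$ states that subtracting $\sum_k\lambda_k\bm v_k$ from a point leaves a point of $(1-\wh z)X^0$. This reading proves the main theorem of \cite{NSHB} for any number of variables and bounds of any sign. It also leads to short proofs of their second theorem and of their projection conjecture.

\end{document}
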